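\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,enumitem}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Bounds on the Projections Needed for a Prescribed Performance in Input-Constrained Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how much online computation is needed to regulate a linear system at a closed-loop cost within a factor $1+\epsilon$ of the constrained optimum. The system is Schur-stable and disturbance-free, the cost is quadratic, and the convex input constraints are accessed only through projections. The bounds are worst-case over all problems, of any dimension, whose uncontrolled cost is at most $\tau$ times the current stage cost. Let $L=\tau\ln(1+1/\epsilon)$, with $\tau\ge4$ and $L$ above an absolute constant. Then $\Theta(L)$ iterations per sample are necessary and sufficient, even for time-invariant constraints, and a preconditioned Fast Gradient Method attains this bound. When the constraints may vary along the horizon, the total number of projections is $\Theta(L^2)$ for solvers that project the whole horizon at once, but only $\Theta(L^{3/2}+L^2/\sqrt\tau)$ for unrestricted solvers. A deterministic sweep method attains the smaller count. The lower bounds cover every controller in this model, including randomized ones, whatever horizon or weights it uses internally. Without a state-input cross-term, $\tau$ is unaffected by cost function scaling.
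\end{abstract}

\section{Introduction}

The designer of an embedded Model Predictive Control (MPC) system can save computation in several ways. The horizon can be shortened, the solver can be stopped early or replaced, and the weights can be retuned to improve the conditioning. Each choice costs some performance. To size the processor, one would like to know the least computation with which \emph{any} combination of these choices can meet a specification.

McInerney, Kerrigan and Constantinides \cite{MKC19} raised this question for the Constrained Linear Quadratic Regulator (CLQR). They bounded the spectra of the condensed Hessians independently of the horizon, and traced the iteration bounds of two solvers as the weights were scaled. In one example, a 5\% reduction in the state norm raised the iteration bound of the Fast Gradient Method (FGM) by 188\%. They also proposed a closed-form preconditioner, which was developed further in \cite{MKC20}. Such an analysis describes particular designs. It leaves open whether the trade-off is unavoidable, and how far those designs are from the best possible one.

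In this paper we answer both questions, in the worst-case sense, for Schur-stable systems with convex input constraints that are accessed through projections. The answer depends on the problem only through a time constant $\tau$, which is the largest ratio of the uncontrolled cost to the stage cost. For a fixed relative loss, such as 5\%, and large $\tau$, the results are as follows.
\begin{itemize}
\item The number of iterations needed is of order $\tau$, and FGM with the preconditioner of \cite{MKC19} is optimal in this measure.
\item With stage-dependent constraints, a solver that projects its whole horizon in each iteration needs order $\tau^2$ projections.
\item Over all solvers, the optimal number of projections for those constraints is of order $\tau^{3/2}$.
\end{itemize}
Theorem~\ref{thm:main} also gives the tight dependence on the loss, for both small and large losses. In the large-loss range it shows that $W$ projections improve the guaranteed cost ratio by a factor of order $W^{2/3}$ over applying no input, whereas full-horizon solvers gain only $W^{1/2}$. The lower bounds use systems of high dimension. They make no claim about a fixed small system with explicitly known constraints.

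Prior certificates for FGM \cite{Richter} and for splitting methods \cite{GB} bound the error in one quadratic program in terms of its conditioning. Closed-loop analyses with a limited iteration count \cite{LM,Kara} give sufficient conditions for particular solvers, and the co-design approach of \cite{Khus} searches the design space numerically. Relaxed dynamic programming \cite{GR} relates the horizon to the performance through a constant like $\tau$, assuming exact solutions. We are not aware of earlier matching bounds that range over all controllers.

Several of our tools have known origins. The sweep method is a Peaceman--Rachford iteration \cite{LionsM} with Halpern anchoring \cite{Lieder}, and the use of a triangular preconditioner to obtain sequential projections appears in \cite{LP}. Accelerated coordinate descent \cite{FR} obtains a similar square-root saving in expectation by visiting the blocks at random. Our method is deterministic and follows the order of time. The lower bounds use a chain of hidden directions that is split between two oracles, as in \cite{AS}, and randomly rotated, as in \cite{WS}. What is specific to control is that many such chains can be placed at different future stages and all be made to end at the first input.

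Section~\ref{sec:prelim} defines the problem and the computational model, and Section~\ref{sec:spec} bounds the relevant matrices in terms of $\tau$. Section~\ref{sec:upper} constructs the controllers and Section~\ref{sec:lower} the hard problems. Section~\ref{sec:main} combines them, and Section~\ref{sec:conc} concludes.

\subsection{Notation}

$A'$ is the transpose of $A$, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\norm{x}_P^2=x'Px$, and use $\norm{\cdot}$ for the Euclidean norm of a vector or of a square-summable sequence. $\mathbb B$ is the closed Euclidean unit ball. Unless stated otherwise, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{MPC Preliminaries}
\label{sec:prelim}

\subsection{CLQR Formulation}

We consider the system
\begin{equation*}
x_{k+1}=Ax_k+Bu_k,\qquad x_0=\hat x_0,\qquad u_k\in U_k,
\end{equation*}
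with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and the cost
\begin{equation*}
J(u)\coloneqq\sum_{k=0}^\infty\ell(x_k,u_k),\quad
\ell(x,u)\coloneqq\begin{bmatrix}x\\u\end{bmatrix}'
\begin{bmatrix}Q&S\\S'&R\end{bmatrix}
\begin{bmatrix}x\\u\end{bmatrix}.
\end{equation*}
The infimum of $J$ over the feasible sequences is denoted by $V$.

\begin{assumption}
\label{as}
The matrix $A$ is Schur-stable, $\ell$ is positive definite, and each $U_k$ is closed, convex and contains the origin.
\end{assumption}

Let $P$ solve $A'PA+Q=P$, and put $M\coloneqq R+B'PB$. Setting the inputs to zero from stage $N$ onwards gives the usual finite-horizon cost
\begin{align*}
J_N(u)&\coloneqq\sum_{k=0}^{N-1}\ell(x_k,u_k)+\norm{x_N}_P^2\\
&=u'Hu+2q'u+\norm{\hat x_0}_P^2 ,
\end{align*}
whose constrained minimum is denoted by $V_N$. We split the condensed Hessian as $H=C+D+C'$, where $D$ is block diagonal and $C$ is strictly block lower triangular.

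\begin{definition}
For $\tau\ge1$, the class $\mathcal C_\tau$ consists of all problems, with any $n$, $m$ and $\hat x_0$, that satisfy Assumption~\ref{as} and
\begin{equation}
\label{eq:tau}
\norm{x}_P^2\le\tau\,\ell(x,u)\qquad\forall x\in\mathbb R^n,\ u\in\mathbb R^m.
\end{equation}
\end{definition}

Inequality \eqref{eq:tau} implies $\norm{Ax}_P^2\le(1-1/\tau)\norm{x}_P^2$, so $\tau$ is a time constant measured in samples. It also implies that the zero input costs at most $\tau V$. When $S=0$, the least valid $\tau$ is $\lambda_{max}(Q^{-1}P)$, which depends neither on $B$ and $R$ nor on the scaling of $Q$.

\subsection{Computational Model}

A controller knows $(A,B,Q,R,S)$ and measures the state. It may use any amount of memory, arithmetic and randomness, but it learns about the constraints only through \emph{projections}
\begin{equation*}
\Pi_k(z)\coloneqq\arg\min_{u\in U_k}\norm{u-z}_M,
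\end{equation*}
at stages $k$ and points $z$ of its choice. An \emph{iteration} is a batch of projections whose arguments are all chosen before any of the results is seen. The controller is \emph{full-horizon} if each iteration makes one projection at each of the next $N$ stages, starting with the current one, where $N$ may change between iterations. FGM and the standard splitting methods have this form.

A budget limits the number of iterations and of projections in each sample. A further fixed number of projections may be made offline, before $\hat x_0$ is measured. All of these numbers are finite and are the same for every problem in the class.

\begin{definition}
A controller has \emph{loss at most $\epsilon$} on a class if, for every problem in the class, its inputs are feasible and its expected closed-loop cost is at most $(1+\epsilon)V$. Among the controllers with loss at most $\epsilon$ on $\mathcal C_\tau$, let
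\begin{itemize}
\item $T^*$ be the least number of iterations per sample,
\item $W^*$ be the least number of projections per sample,
\item $W^*_{\mathrm{full}}$ be the least number of projections per sample for a full-horizon controller.
\end{itemize}
\end{definition}

Any $\epsilon>0$ is allowed, and throughout the paper
\begin{equation*}
L\coloneqq\tau\ln(1+1/\epsilon),\qquad
\frac{\tau}{1+\epsilon}\le L\le\frac\tau\epsilon .
\end{equation*}

For an upper bound it suffices to compute a good feasible plan in the first sample. At later samples the controller can keep the remainder of that plan or replace it by a feasible plan of lower predicted cost, as in \cite{SMR}. The closed-loop cost is then at most the cost of the first plan.

\section{Horizon and Spectral Properties}
\label{sec:spec}

We first bound the loss caused by a finite horizon, using an argument of the type in \cite{GR}.

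\begin{lemma}
\label{lem:horizon}
For a problem in $\mathcal C_\tau$, any $N\ge1$ and any input sequence $u$ of finite cost,
\begin{equation*}
\min_{0\le j\le N}J_j(u)\le\frac{J(u)}{1-e^{-N/\tau}}\le\Big(1+\frac\tau N\Big)J(u).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\ell_k\coloneqq\ell(x_k,u_k)$, $Y_k\coloneqq\sum_{i\ge k}\ell_i$ and $\delta\coloneqq\min_jJ_j(u)-J(u)$. For $k\le N$ we have $\delta+Y_k\le\norm{x_k}_P^2\le\tau\ell_k$, and therefore $\delta+Y_{k+1}\le(1-1/\tau)(\delta+Y_k)$. Hence $\delta\le e^{-N/\tau}(\delta+J(u))$, which is the first inequality. The second follows from $e^z\ge1+z$.
\end{proof}

The same constant controls the Hessian.

\begin{lemma}
\label{lem:hess}
For a problem in $\mathcal C_\tau$ and any $N$, we have $D=I_N\otimes M$ and the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\sum_k\norm{u_k}_M^2\le6\tau J(u)$ for every $u$ and $\hat x_0$;
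\item $(6\tau)^{-1}D\preceq H\preceq\min\{N,6\tau\}D$;
\item $|v'Ce|\le\sqrt\tau\,\norm{v}_D\norm{e}_H$ for all $v,e\in\mathbb R^{Nm}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G\coloneqq B'PA+S'$ and define the positive definite form
\begin{align*}
F(x,u)&\coloneqq\ell(x,u)+\norm{Ax+Bu}_P^2\\
&=\norm{x}_P^2+2u'Gx+\norm{u}_M^2 .
\end{align*}
Telescoping gives $J_N(u)=\norm{\hat x_0}_P^2+\sum_{k<N}(\norm{u_k}_M^2+2u_k'Gx_k)$. Thus $H_{kk}=M$, and $H_{kj}=GA^{k-j-1}B$ for $k>j$. The Cauchy--Schwarz inequality for $F$ gives
\begin{equation}
\label{eq:cs}
|v'Gx|\le\norm{v}_M\norm{x}_P .
\end{equation}

(a) We have $\norm{u_k}_M\le F(x_k,u_k)^{1/2}+\norm{x_k}_P$. By \eqref{eq:tau}, $\sum_k\norm{x_k}_P^2\le\tau J(u)$ and $\sum_kF(x_k,u_k)\le(1+\tau)J(u)$. The claim follows because $(\sqrt{1+\tau}+\sqrt\tau)^2\le6\tau$.

(b) The left inequality is (a) with $\hat x_0=0$. Let $a\coloneqq\sqrt{1-1/\tau}$. By \eqref{eq:cs}, the $(k,j)$ block of $D^{-1/2}HD^{-1/2}$ has norm at most $a^{|k-j|-1}$ for $k\ne j$. The block norms in each row therefore sum to at most $N$, and also to at most $1+2/(1-a)\le1+4\tau$.

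(c) Let $x$ be the response to $e$ from the origin. Then $v'Ce=\sum_kv_k'Gx_k$ and $\sum_k\norm{x_k}_P^2\le\tau\norm{e}_H^2$. Now apply \eqref{eq:cs}.
\end{proof}

For $S=0$, the matrix $D$ is the preconditioner of \cite{MKC19}. Part (b) then shows that the preconditioned condition number is at most $36\tau^2$ for every horizon and every scaling of the weights.

\section{Controllers for a Prescribed Performance}
\label{sec:upper}

The cases of large and small loss are treated separately. For $\epsilon<6$, both controllers use
\begin{equation}
\label{eq:small}
\delta\coloneqq\frac\epsilon7,\quad
N\coloneqq\ceil[\Big]{\tau\ln\Big(1+\frac1\delta\Big)},\quad
\nu\coloneqq\ceil[\Big]{\log_2\frac1\delta}.
\end{equation}
With these choices $(1+\delta)^3\le1+\epsilon$, $N=O(L)$ and $\nu=O(L/\tau)$. Lemma~\ref{lem:horizon} gives $V_N\le(1+\delta)V$.

\subsection{Fast Gradient Method}

\begin{proposition}
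\label{prop:fgm}
If $L\ge1$, then FGM with preconditioner $D$, horizon $O(L)$ and scheduled restarts has loss at most $\epsilon$ on $\mathcal C_\tau$ using $O(L)$ iterations.
\end{proposition}
\begin{proof}
Suppose $H\preceq\Lambda D$. We use the form of FGM in \cite{BT}. Starting from a feasible point $y^1=u^0$, the iterate $u^j$ is the projection of $y^j-(\Lambda D)^{-1}(Hy^j+q)$, and
\begin{equation*}
y^{j+1}=u^j+\frac{\theta_j-1}{\theta_{j+1}}(u^j-u^{j-1}),
\end{equation*}
where $\theta_1=1$ and $\theta_{j+1}>0$ solves $\theta_{j+1}^2-\theta_{j+1}=\theta_j^2$. For every feasible $\bar u$, optimal or not,
\begin{equation}
\label{eq:fgm}
J_N(u^t)\le J_N(\bar u)+4\Lambda\norm{u^0-\bar u}_D^2/t^2 .
\end{equation}
Indeed, each step satisfies $J_N(u^j)+\Lambda\norm{u^j-z}_D^2\le J_N(z)+\Lambda\norm{y^j-z}_D^2$ for all feasible $z$. Taking $z=u^{j-1}+(\bar u-u^{j-1})/\theta_j$ shows by induction that
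\begin{equation*}
\theta_j^2\big(J_N(u^j)-J_N(\bar u)\big)+\Lambda\norm{\theta_ju^j-(\theta_j-1)u^{j-1}-\bar u}_D^2
\end{equation*}
is at most $\Lambda\norm{u^0-\bar u}_D^2$. Since $\theta_t\ge t/2$, \eqref{eq:fgm} follows.

For $\epsilon\ge6$, take $N=\Lambda=\ceil{2\tau/\epsilon}$, $t=5N$ and $u^0=0$. Let $u$ be any feasible infinite sequence of finite cost, and let $\bar u$ be its best truncation in Lemma~\ref{lem:horizon}. Lemma~\ref{lem:hess}(a), applied to $u$, gives $\norm{\bar u}_D^2\le6\tau J(u)$. Hence $J_N(u^t)\le(1+2\tau/N)J(u)\le(1+\epsilon)J(u)$, and we take the infimum over $u$.

For $\epsilon<6$, use \eqref{eq:small} and $\Lambda=6\tau$. Make $\nu$ runs of $\ceil{24\tau}$ iterations, starting the first at zero and each later one at the previous output. Let $u^*$ be the constrained minimizer of $J_N$. Lemma~\ref{lem:hess} gives $\norm{u^*}_D^2\le6\tau V_N$ and, for feasible $u$,
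\begin{equation*}
\norm{u-u^*}_D^2\le6\tau\norm{u-u^*}_H^2\le6\tau\big(J_N(u)-V_N\big).
\end{equation*}
By \eqref{eq:fgm}, the first run leaves a gap of at most $V_N/4$, and each later run divides the gap by at least four. The final cost is at most $(1+\delta)V_N\le(1+\epsilon)V$.
\end{proof}

\subsection{Sweep Method}

FGM must shorten its step by the factor $\Lambda$ because all stages move together. We avoid this by projecting the stages in order and using Lemma~\ref{lem:hess}(c).

The method applies to any nonnegative quadratic $f(u)=u'Hu+2q'u+f(0)$ with $H=C+D+C'$ positive definite, provided that the blocks of $D$ are positive multiples of $M$ and that, for some $\chi\ge1$,
\begin{equation}
\label{eq:chi}
|v'Ce|\le\chi\norm{v}_D\norm{e}_H\qquad\forall v,e.
\end{equation}
Given $y$, a \emph{sweep} computes the feasible point $u=\mathcal S(y)$ from
\begin{equation}
\label{eq:sweep}
u_k=\Pi_k\Big(y_k-D_{kk}^{-1}\big[\chi(Hy+q)+C(u-y)\big]_k\Big)
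\end{equation}
for $k=0,\dots,N-1$. This recursion is explicit because $C$ is strictly lower triangular. With $Z\coloneqq(D+C)/\chi$, define
\begin{equation}
\label{eq:corr}
\mathcal T(y)\coloneqq y+(H+Z')^{-1}(Z+Z')\big(\mathcal S(y)-y\big).
\end{equation}
The inverse exists since $Z+Z'=(H+D)/\chi$ is positive definite. A run of $t$ sweeps from $y^0$ computes
\begin{equation}
\label{eq:halpern}
y^{j+1}=\frac1{j+2}\,y^0+\frac{j+1}{j+2}\,\mathcal T(y^j)
\end{equation}
and returns $\mathcal S(y^{t-1})$.

\begin{lemma}
\label{lem:sweep}
Let $u^*$ be the constrained minimizer of $f$. For any $y^0$, a run of $t$ sweeps returns a feasible point $u$ with
\begin{equation*}
\norm{u-u^*}_H\le\frac{15\chi}{t}\norm{y^0-u^*}_H .
\end{equation*}
\end{lemma}
\begin{proof}
Put $X\coloneqq(H+D)^{-1}$ and $\norm{e}_*\coloneqq\norm{(H+Z')e}_X$. Since $Z'=(H-C)/\chi$, \eqref{eq:chi} gives
\begin{align*}
v'(H+Z')e&\le(2\norm{v}_H+\norm{v}_D)\norm{e}_H\\
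&\le\sqrt5\,\norm{v}_{H+D}\norm{e}_H ,
\end{align*}
and hence
\begin{equation}
\label{eq:norms}
\norm{e}_*\le\sqrt5\,\norm{e}_H .
\end{equation}
Because $Z-Z'$ is skew-symmetric, all vectors $a$ and $b$ satisfy
\begin{equation}
\label{eq:wave}
\norm{b+Za}_X^2-\norm{b-Z'a}_X^2=(2/\chi)\,a'b .
\end{equation}

Equation \eqref{eq:sweep} says that $v\coloneqq Z(y-u)-Hy-q$ lies in the normal cone of the feasible set at $u$. In particular, $\mathcal S(u^*)=\mathcal T(u^*)=u^*$. Let $\Delta$ denote the difference between the quantities belonging to two values of $y$. Then $\Delta u'\Delta v\ge0$ and
\begin{align*}
\Delta v+Z\Delta u&=(Z-H)\Delta y,\\
\Delta v-Z'\Delta u&=-(H+Z')\Delta\mathcal T .
\end{align*}
Applying \eqref{eq:wave} first to $(\Delta u,\Delta v)$ and then to $(\Delta y,-H\Delta y)$ yields
\begin{equation}
\label{eq:nonexp}
\norm{\Delta\mathcal T}_*^2\le\norm{\Delta y}_*^2-(2/\chi)\norm{\Delta y}_H^2 .
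\end{equation}

For a nonexpansive map on a Hilbert space, the $j$th iterate of \eqref{eq:halpern} has a fixed-point residual of at most $2/(j+1)$ times the initial distance to any fixed point \cite{Lieder}. With $y=y^{t-1}$, this and \eqref{eq:norms} give
\begin{equation*}
\varrho\coloneqq\norm{y-\mathcal T(y)}_*\le2\sqrt5\,\norm{y^0-u^*}_H/t .
\end{equation*}
From \eqref{eq:corr}, $\norm{u-y}_H\le\norm{u-y}_{H+D}=\chi\varrho$. From \eqref{eq:nonexp} for the pair $y,u^*$,
\begin{equation*}
(2/\chi)\norm{y-u^*}_H^2\le2\varrho\norm{y-u^*}_*\le2\sqrt5\,\varrho\norm{y-u^*}_H .
\end{equation*}
Thus $\norm{u-u^*}_H\le(1+\sqrt5)\chi\varrho$, and $2\sqrt5(1+\sqrt5)<15$.
\end{proof}

For large $\epsilon$, applying Lemma~\ref{lem:sweep} directly to $J_N$ would multiply the losses due to the horizon and to the solver. The next proof avoids this by minimizing the sum of the costs over all horizons up to $N$.

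\begin{proposition}
\label{prop:sweep}
If $L\ge1$, then a deterministic controller has loss at most $\epsilon$ on $\mathcal C_\tau$ using $O(L^{3/2}+L^2/\sqrt\tau)$ projections.
\end{proposition}
\begin{proof}
We start from the unconstrained minimizer $y^0$ of $f$. Since $f(u)=f(y^0)+\norm{u-y^0}_H^2$ and $f(y^0)\ge0$,
\begin{equation}
\label{eq:start}
\begin{gathered}
\norm{y^0-u^*}_H\le\sqrt{f(u^*)},\\
\sqrt{f(u)}\le\sqrt{f(u^*)}+\norm{u-u^*}_H .
\end{gathered}
\end{equation}

For $\epsilon<6$, use \eqref{eq:small} with $f=J_N$ and $\chi=\sqrt\tau$. Make $\nu$ successive runs of $\ceil{30\sqrt\tau}$ sweeps. Each run at least halves the error, so the final cost is at most $(1+\delta)^2V_N\le(1+\epsilon)V$. The number of projections is $O(N\nu\sqrt\tau)=O(L^2/\sqrt\tau)$.

For $\epsilon\ge6$, take $N=\ceil{8\tau/\epsilon}=O(L)$ and
\begin{equation*}
f\coloneqq J_1+J_2+\dots+J_N .
\end{equation*}
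Its Hessian $\tilde H=\tilde C+\tilde D+\tilde C'$ has the blocks $(N-\max\{k,j\})H_{kj}$. If $x$ is the response to $e$ from the origin, then $\sum_{k\le N}\norm{x_k}_P^2\le\norm{e}_{\tilde H}^2$. By \eqref{eq:cs},
\begin{equation*}
|v'\tilde Ce|\le\sum_{k<N}(N-k)\norm{v_k}_M\norm{x_k}_P\le\sqrt N\norm{v}_{\tilde D}\norm{e}_{\tilde H},
\end{equation*}
so \eqref{eq:chi} holds with $\chi=\sqrt N$. Every infinite sequence satisfies $J_j(u)\le J(u)+\norm{x_j}_P^2$, so \eqref{eq:tau} gives $f(u^*)\le(N+\tau)V$. By \eqref{eq:start}, one run of $\ceil{15\sqrt N}$ sweeps returns $u$ with $f(u)\le4(N+\tau)V$. The cheapest of the $N$ truncations of $u$ is feasible, and its cost is at most
\begin{equation*}
4(1+\tau/N)V\le(4+\epsilon/2)V\le(1+\epsilon)V.
\end{equation*}
The number of projections is $O(N^{3/2})=O(L^{3/2})$.
\end{proof}

The method makes no essential use of the free arithmetic in the model. The term $C(u-y)$ in \eqref{eq:sweep} is obtained by simulating the system. Once states and costates are introduced, \eqref{eq:corr} is a banded linear system that can be factored offline. The online arithmetic is therefore $O((n+m)^2)$ per projection, as it is for FGM implemented by simulation.

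\section{Worst-Case Problems}
\label{sec:lower}

Let $\tau\ge4$ and $a\coloneqq\sqrt{1-1/\tau}$. The hard problems use the system
\begin{equation}
\label{eq:plant}
x_{k+1}=ax_k+u_k\in\mathbb R^d,\quad Q=I,\quad R=\rho I,\quad S=0,
\end{equation}
with $d$ large and $\rho>0$ small. Here $P=\tau I$ and the projections are Euclidean. We first describe an idealized problem with $\rho=0$ and subspace constraints.

A \emph{chain} has an odd length $p\ge3$, a weight $w\ge1$, a first stage $k\ge1$ and a number of repetitions $s\ge1$. Take orthonormal vectors $e_0,\dots,e_p$. Put $f_0\coloneqq e_0$, $f_p\coloneqq e_p$, and $f_j\coloneqq\sqrt w\,e_j$ for $0<j<p$. With $\mathcal K\coloneqq\{k,k+2,\dots,k+2s-2\}$, the input may move along the following \emph{links}:
\begin{itemize}
\item $f_j-f_{j-1}$ for odd $j$, at the stages in $\mathcal K$;
\item $f_j-f_{j-1}$ for even $j$, at the stages in $\mathcal K+1$;
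\item the terminal link $e_p$, at stage $0$ only.
\end{itemize}
The initial state is $e_0/a$. The links can carry it to $e_p$, but only the first input can cancel it there.

To write down the cost, let $g_i$ be the scalar trajectory $(x_1,x_2,\dots)$ caused by a unit input at stage $i$. Then $\norm{g_i}^2=\tau$, and $a^ig_i$ equals $g_0$ with its first $i$ entries set to zero. Let $\mathcal A$ and $\mathcal B$ be the spans of the $g_i$ over $\mathcal K$ and $\mathcal K+1$ respectively. Link $j$ contributes a trajectory $\alpha_j$, which lies in $\mathcal A$ for odd $j$ and in $\mathcal B$ for even $j$. With $u_0=-\beta e_p$, the cost is
\begin{multline}
\label{eq:E}
E(\alpha,\beta)=a^{-2}+\norm{g_0-\alpha_1}^2\\
+w\sum_{j=1}^{p-1}\norm{\alpha_j-\alpha_{j+1}}^2+\norm{\alpha_p-\beta g_0}^2 .
\end{multline}
Let $E_*$ be the minimum of $E$, and let $E_0$ be its minimum subject to $\beta=0$.

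\begin{lemma}
\label{lem:chain}
Let $\tau\ge4$.
\begin{enumerate}[label=(\alph*)]
\item If $w=p$, then $E_0\ge\tau/3$ and $E_*\le4(k+s+p^2/s)$.
\item If $s\le1+\tau/8$, then for some $w$ depending only on $s$ and $\tau$, we have $E_*\le2\tau$ and
\begin{equation*}
E_0-E_*\ge\frac\tau{21}\exp\Big(-\frac{3k}\tau-\frac{16p}{\sqrt{s\tau}}\Big).
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Now take several chains with the same $p$, $s$ and $w$. They lie in orthogonal subspaces, their stage sets $\mathcal K\cup(\mathcal K+1)$ are disjoint, and their initial states are added. An iteration \emph{touches} a chain if it contains a projection at a stage in that chain's stage set. We say that the chains \emph{exceed the budget} of a controller if the budget forces at least half of them to be touched by fewer than $p$ iterations during the first sample.

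\begin{lemma}
\label{lem:hide}
If the chains exceed the budget of a controller that has loss at most $\epsilon$ on $\mathcal C_\tau$, then
\begin{equation*}
\epsilon\ge\frac{\min(E_0-E_*)}{2\max E_*},
\end{equation*}
where the extrema are over the chains. If the controller makes fewer than $p$ iterations per sample, it suffices that its loss be at most $\epsilon$ on the problems in $\mathcal C_\tau$ with time-invariant constraints.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

The two lemmas combine into a single inequality that covers both large and small losses.

\begin{proposition}
\label{prop:lower}
In either case of Lemma~\ref{lem:hide}, suppose that $s\le1+\tau/8$ and that every chain has $k\le h$. Then
\begin{equation}
\label{eq:lower}
L\le210\Big(h+s+\min\big\{p^2/s,\ p\sqrt{\tau/s}\big\}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Exceeding the budget does not depend on $w$, so both parts of Lemma~\ref{lem:chain} are available. Part (b) gives $1/\epsilon\le84\exp(3h/\tau+16p/\sqrt{s\tau})$, and hence
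\begin{equation}
\label{eq:tail}
L\le5\tau+3h+16p\sqrt{\tau/s}.
\end{equation}
If $p^2/s\ge\tau$, the minimum in \eqref{eq:lower} is $p\sqrt{\tau/s}\ge\tau$, and \eqref{eq:tail} proves the claim. Otherwise we must show $L\le210z$, where $z\coloneqq h+s+p^2/s$. If $\tau<24z$, then \eqref{eq:tail} gives $L\le(123+16\sqrt{24})z<210z$. If $\tau\ge24z$, then part (a) gives
\begin{equation*}
\epsilon\ge\frac{\tau}{24z}-\frac12\ge\frac\tau{48z},
\end{equation*}
so that $L\le\tau/\epsilon\le48z$.
\end{proof}

\section{Computational Complexity}
\label{sec:main}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $L_0$ such that, in the model of Section~\ref{sec:prelim}, the following hold for all $\tau\ge4$ and $\epsilon>0$ with $L=\tau\ln(1+1/\epsilon)\ge L_0$:
\begin{enumerate}[label=(\alph*)]
\item $T^*=\Theta(L)$, also when $\mathcal C_\tau$ is restricted to time-invariant constraints;
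\item $W^*_{\mathrm{full}}=\Theta(L^2)$;
\item $W^*=\Theta\big(L^{3/2}+L^2/\sqrt\tau\big)$.
\end{enumerate}
The upper bounds are attained by deterministic controllers, and the lower bounds hold for randomized controllers.
\end{theorem}
\begin{proof}
The upper bounds follow from Propositions~\ref{prop:fgm} and~\ref{prop:sweep}. For each lower bound we choose chains that exceed the budget and apply Proposition~\ref{prop:lower}.

(a) Given $t$ iterations, take one chain with $k=1$. Let $p$ be the least odd integer with $p\ge\max\{3,t+1\}$, and let $s=\min\{p,\ceil{\tau/8}\}$. The minimum in \eqref{eq:lower} is then at most $3p$, so $L\le1050p$. Hence $t=\Omega(L)$.

(b) Given $W$ projections, let $p$ be the least odd integer with $p\ge\max\{3,\sqrt W\}$. Take one chain with $k=p$ and with $s$ as in (a). A full-horizon iteration that touches the chain contains more than $p$ projections, so there are fewer than $p$ such iterations. Again $L\le1050p$, and hence $W=\Omega(L^2)$.

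(c) Given $W$ projections, take $b=\lfloor L/1260\rfloor\ge1$ chains with $s=1$, placing the $i$th at the stages $2i-1$ and $2i$. Let $p$ be the least odd integer with $p\ge\max\{3,2W/b\}$. Each projection belongs to the stage set of at most one chain, so at most $W/p\le b/2$ chains are touched $p$ or more times. Since $210(2b+1)\le L/2$, \eqref{eq:lower} gives
\begin{equation*}
\min\{p^2,\ p\sqrt\tau\}\ge L/420 .
\end{equation*}
Thus $p=\Omega(\sqrt L+L/\sqrt\tau)$. For large $L_0$ this forces $p\ge5$, and the minimality of $p$ gives $W\ge b(p-2)/2\ge bp/4$.
\end{proof}

Table~\ref{tab} expresses Theorem~\ref{thm:main} in terms of $\epsilon$.

\begin{table}[t]
\centering
\caption{Order of the computation per sample for loss $\epsilon$, under the hypotheses of Theorem~\ref{thm:main}}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
&$\epsilon\ge1$&$\epsilon\le1$\\
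\hline
Iterations&$\tau/\epsilon$&$\tau\ln(2/\epsilon)$\\
Projections, full-horizon&$(\tau/\epsilon)^2$&$\tau^2\ln^2(2/\epsilon)$\\
Projections, unrestricted&$(\tau/\epsilon)^{3/2}$&$\tau^{3/2}\ln^2(2/\epsilon)$\\
\hline
\end{tabular}
\end{table}

The theorem has two consequences for cost function scaling. First, when $S=0$, one budget meets a given relative loss for every scaling of $Q$ and $R$. Second, a controller that solves a retuned problem using these projections is itself a controller in our model, so retuning cannot improve on Table~\ref{tab} by more than a constant factor. In the hard problems, scaling $Q$ and $R$ leaves the projections unchanged.

The lower bounds restrict only the work done before the first input is applied. They remain valid if the controller is given the constraint sets and unlimited computation from the second sample onwards.

\section{Conclusions}
\label{sec:conc}

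We have determined, up to constants, the worst-case number of iterations and of projections needed for a prescribed closed-loop cost, for Schur-stable systems with convex input constraints accessed by projection. Both depend only on the permitted loss and on one time constant, which is obtained from a Lyapunov equation. If an iteration can be carried out in parallel across the horizon, then preconditioned FGM is optimal. If the projections are executed one at a time and the constraints are stage-dependent, then sweeping along the horizon is optimal, and for small losses it saves a factor of order $\sqrt\tau$ over every full-horizon solver.

Some questions remain. For time-invariant constraints we have determined the iteration count, but we place the projection count only between $\Omega(L)$ and $O(L^{3/2}+L^2/\sqrt\tau)$. The constants have not been optimized. State constraints, unstable systems and persistent disturbances are not covered.

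\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}

Define
\begin{equation*}
\phi\coloneqq\frac1s\sum_{i\in\mathcal K}a^{i-k}g_i\in\mathcal A,\quad
\psi\coloneqq\frac1s\sum_{i\in\mathcal K+1}a^{i-k}g_i\in\mathcal B .
\end{equation*}
The sequence $\phi-\psi$ has $s$ nonzero entries, each at most $1/s$. The sequences $g_k-\phi$ and $g_0-a^k\phi$ have entries in $[0,1]$, of which at most $2s-2$ and $k+2s-2$ respectively are nonzero. Therefore
\begin{equation}
\label{eq:test}
\begin{gathered}
\norm{\phi-\psi}^2\le1/s,\qquad\norm{g_k-\phi}^2\le2s-2,\\
\norm{g_0-a^k\phi}^2\le k+2s-2 .
\end{gathered}
\end{equation}

(a) When $\beta=0$, the sequences inside the norms in \eqref{eq:E} sum to $g_0$. The Cauchy--Schwarz inequality then gives $\tau\le(2+(p-1)/w)E_0\le3E_0$. For the other bound, take $\beta=1$ and let $\alpha_j$ alternate between $a^k\phi$ and $a^k\psi$. By \eqref{eq:test},
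\begin{equation*}
E_*\le4/3+2(k+2s-2)+p^2/s\le4(k+s+p^2/s).
\end{equation*}

(b) We have $E_*\le E(0,0)=a^{-2}+\tau\le2\tau$. Put
\begin{equation*}
\sigma\coloneqq\min\Big\{\frac4{\sqrt{s\tau}},\frac1{\sqrt2}\Big\},\quad
w\coloneqq\frac1\sigma,\quad
r\coloneqq\sqrt{\frac{1-\sigma}{1+\sigma}} .
\end{equation*}
A singular value decomposition gives orthonormal bases $(a_i)$ of $\mathcal A$ and $(b_i)$ of $\mathcal B$ such that $\langle a_i,b_i\rangle=c_i\in[0,1]$ and $\langle a_i,b_j\rangle=0$ for $i\ne j$. Let $\gamma_i\coloneqq\langle g_0,a_i\rangle=a^k\langle g_k,a_i\rangle$.

In these bases, minimizing $E(\alpha,0)$ splits into the $s$ problems
\begin{equation*}
\min_{z\in\mathbb R^p}\ (\gamma_i-z_1)^2+w\sum_{j<p}(z_j^2-2c_iz_jz_{j+1}+z_{j+1}^2)+z_p^2 .
\end{equation*}
The normal equations are $\Theta_{c_i}z=(\gamma_i,0,\dots,0)'$. Here $\Theta_c$ is tridiagonal, with diagonal $(1+w,2w,\dots,2w,1+w)$ and off-diagonal entries $-wc$. It is positive definite for $|c|\le1$, so the Neumann series for $\Theta_c^{-1}$ about its diagonal converges. That series has nonnegative coefficients in $c$. Hence $\Psi(c)\coloneqq(\Theta_c^{-1})_{p1}$ is nonnegative and nondecreasing on $[0,1]$.

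At $\bar c\coloneqq\sqrt{1-\sigma^2}$ we have $\bar cr=1-\sigma$ and $\bar c/r=1+\sigma$. Substitution shows that $z_j=r^{j-1}/2$ solves $\Theta_{\bar c}z=(1,0,\dots,0)'$, so $\Psi(\bar c)=r^{p-1}/2$. Since $p$ is odd, the minimizer $\bar\alpha$ of $E(\cdot,0)$ has $\bar\alpha_p\in\mathcal A$, and
\begin{equation}
\label{eq:transfer}
\langle g_0,\bar\alpha_p\rangle=\sum_i\gamma_i^2\Psi(c_i)
\ge\frac{r^{p-1}}2\sum_{c_i\ge\bar c}\gamma_i^2 .
\end{equation}

Let $\mathcal P$ be the orthogonal projector onto the span of the $a_i$ with $c_i<\bar c$. Every $\alpha\in\mathcal A$ satisfies $\norm{\mathcal P\alpha}\le\operatorname{dist}(\alpha,\mathcal B)/\sigma$. If $\sigma=4/\sqrt{s\tau}$, then \eqref{eq:test} and $s\le1+\tau/8$ give
\begin{equation*}
\norm{\mathcal Pg_k}\le\norm{g_k-\phi}+\norm{\phi-\psi}/\sigma\le\tfrac34\sqrt\tau .
\end{equation*}
If $\sigma=1/\sqrt2$, then $\norm{g_k-ag_{k+1}}=1$ gives $\norm{\mathcal Pg_k}\le\sqrt2\le\frac34\sqrt\tau$. As $g_k\in\mathcal A$, the last sum in \eqref{eq:transfer} is at least $\frac7{16}a^{2k}\tau$ in both cases.

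Minimizing over $\beta$ with $\bar\alpha$ fixed now gives
\begin{equation*}
E_0-E_*\ge\langle g_0,\bar\alpha_p\rangle^2/\tau\ge(7/32)^2\,\tau a^{4k}r^{2p}.
\end{equation*}
Finally, $(7/32)^2>1/21$, $a^{4k}\ge e^{-3k/\tau}$ for $\tau\ge4$, and $r\ge e^{-2\sigma}$ for $\sigma\le1/\sqrt2$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
\label{app:hide}

\subsubsection*{Constraint sets}
Let there be $b$ chains, and fix $\delta>0$. Choose their $\mu=b(p+1)$ vectors $e_j$ as a uniformly random orthonormal frame in $\mathbb R^d$. Let $\Gamma\ge1$ bound the link coefficients in a minimizer of \eqref{eq:E} for each chain. For $0<\eta\le1$, define the Minkowski sums
\begin{equation}
\label{eq:sets}
U_k\coloneqq\eta\mathbb B+\sum_{\xi}\operatorname{conv}\big(\eta\mathbb B\cup\{\pm\Gamma\xi\}\big),
\end{equation}
where $\xi$ runs over the links at stage $k$. These sets are compact and convex, and contain the origin in their interior. The ideal minimizers are feasible. For small $\rho$, therefore, every frame gives
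\begin{equation}
\label{eq:Vup}
V\le\textstyle\sum E_*+\delta,
\end{equation}
where the sum is over the chains.

\subsubsection*{What the controller learns}
Fix the random choices of the controller, and simulate it up to its first input as follows. Initially no frame vector is \emph{revealed}. When $\hat x_0$ is measured, reveal the vector $e_0$ of each chain. To answer a projection at stage $k$, first reveal each vector that a link of stage $k$ joins to a vector revealed before the current iteration. The links of one stage involve disjoint sets of frame vectors, so each is now either fully revealed or fully hidden. Replace the summand of each hidden link in \eqref{eq:sets} by $\eta\mathbb B$, and project onto the resulting set $\tilde U_k\subseteq U_k$. The projections within an iteration are answered separately in this way, and their revealed vectors are pooled afterwards.

The revealed vectors of each chain always form an initial segment. An iteration lengthens this segment by at most one, and only if it touches the chain.

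Let $\tilde u$ be the simulated projection of $z$, and let $\zeta\coloneqq z-\tilde u$. Suppose that every frame vector $e$ that is hidden for this projection satisfies
\begin{equation}
\label{eq:good}
|e'\zeta|\le\frac{\eta}{2\Gamma\sqrt w}\norm{\zeta}.
\end{equation}
Then $\Gamma|\xi'\zeta|\le\eta\norm{\zeta}$ for each hidden link $\xi$, so the support functions of $U_k$ and $\tilde U_k$ agree at $\zeta$. Thus $\zeta$ is also normal to $U_k$ at $\tilde u$, and $\tilde u$ is the true projection.

The vector $\zeta$ is determined by the revealed vectors, as is the choice of which vectors to reveal. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-\mu$. Hence $\mathbb E(e'\zeta)^2\le\norm{\zeta}^2/(d-\mu)$ conditionally. The same holds with the simulated first input in place of $\zeta$.

The number of projections, including those made offline, is bounded independently of $d$. By Markov's inequality and a union bound, the probability that \eqref{eq:good} holds for all of them and for $u_0$ tends to one as $d\to\infty$. On this event the true and simulated runs coincide. At least $b/2$ chains then have $e_p$ hidden, and for these $|e_p'u_0|\le\eta\norm{u_0}$.

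\subsubsection*{Closed-loop cost}
In this paragraph the constants in $O(\eta)$ may depend on the chain parameters and on the integer $K$ below, but not on $d$. Every feasible input lies within $O(\eta)$ of the span of the links of its stage, and $\norm{u_0}$ is bounded. On the event above, we can therefore change each input by $O(\eta)$ to obtain an ideal input sequence that has $\beta=0$ in at least $b/2$ chains. Its cost is at least
\begin{equation*}
\bar E\coloneqq\textstyle\sum E_*+\frac b2\min(E_0-E_*).
\end{equation*}
The ideal state decays freely after some time $K_0$, so the states up to time $K$ account for at least the fraction $1-a^{2(K-K_0)}$ of that cost. The actual states up to time $K$ differ from the ideal ones by $O(\eta)$. Choosing first $K$ large, then $\eta$ small and then $d$ large, we obtain
\begin{equation}
\label{eq:Jlow}
\mathbb E\sum_{k=0}^K\norm{x_k}^2\ge\bar E-\delta ,
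\end{equation}
where the expectation is over the frame and the random choices of the controller. The loss guarantee holds for every frame, so \eqref{eq:Vup} and \eqref{eq:Jlow} give $\bar E-\delta\le(1+\epsilon)(\sum E_*+\delta)$. Letting $\delta\to0$ proves the first claim.

\subsubsection*{Time-invariant constraints}
Replace \eqref{eq:plant} by the transport system
\begin{equation*}
z_0^+=0,\qquad z_{i+1}^+=az_i+v_i,\quad 0\le i<K,
\end{equation*}
with state $(z_0,\dots,z_K)$, input $(v_0,\dots,v_{K-1})$, $Q=I$, $R=\rho I$ and $S=0$. Use the constraint set $U_0\times\dots\times U_{K-1}$ at every stage, and start from $(\hat x_0,0,\dots,0)$. The matrices $P$ and $M$ are block diagonal with blocks that are multiples of the identity, and $P\preceq\tau I$. The problem therefore lies in $\mathcal C_\tau$, and each of its projections consists of $K$ simultaneous Euclidean projections onto the sets \eqref{eq:sets}.

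At each time $k\le K$, the component $z_k$ is the state of \eqref{eq:plant} under a feasible input sequence. If the controller makes fewer than $p$ iterations, the argument above applies and gives \eqref{eq:Jlow} for these components. The bound \eqref{eq:Vup} also holds, since the ideal input at time $k$ can be applied through $v_k$ with all other components zero. This proves the second claim. \qed

\begin{thebibliography}{99}

\bibitem{MKC19} I.~McInerney, E.~C. Kerrigan, and G.~A. Constantinides, ``Bounding computational complexity under cost function scaling in predictive control,'' arXiv:1902.02221, 2019.

\bibitem{MKC20} I.~McInerney, E.~C. Kerrigan, and G.~A. Constantinides, ``Horizon-independent preconditioner design for linear predictive control,'' arXiv:2010.08572, 2020.

\bibitem{Richter} S.~Richter, C.~N. Jones, and M.~Morari, ``Computational complexity certification for real-time MPC with input constraints based on the fast gradient method,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~6, 2012.

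\bibitem{GB} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.

\bibitem{LM} D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, and M.~M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~5, 2022.

\bibitem{Kara} A.~Karapetyan, E.~C. Balta, A.~Iannelli, and J.~Lygeros, ``On the finite-time behavior of suboptimal linear model predictive control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.

\bibitem{Khus} B.~Khusainov, E.~C. Kerrigan, and G.~A. Constantinides, ``Automatic software and computing hardware codesign for predictive control,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~27, no.~5, 2019.

\bibitem{GR} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.

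\bibitem{LionsM} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, no.~6, 1979.

\bibitem{Lieder} F.~Lieder, ``On the convergence rate of the Halpern-iteration,'' \emph{Optim. Lett.}, vol.~15, 2021.

\bibitem{LP} P.~Latafat and P.~Patrinos, ``Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators,'' \emph{Comput. Optim. Appl.}, vol.~68, 2017.

\bibitem{FR} O.~Fercoq and P.~Richt\'arik, ``Accelerated, parallel, and proximal coordinate descent,'' \emph{SIAM J. Optim.}, vol.~25, no.~4, 2015.

\bibitem{AS} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2015.

\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016.

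\bibitem{SMR} P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~3, 1999.

\bibitem{BT} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, 2009.

\end{thebibliography}
\end{document}
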